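\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bS}{\mathbf{S}}

\begin{document}

\title{A Short Proof of the Capacity of Private Linear Computation
for Noncolluding Coded Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private linear computation (PLC), a user downloads one of $\mu$ nonzero
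linear combinations of independent uniform messages from $n$ noncolluding
databases, and no database may learn which one. Obead, Lin, Rosnes, and Kliewer
proved that if the messages are stored with an $[n,k]$ linear code from the
class of MDS-PIR capacity-achieving codes, then the PLC capacity is
$(1+k/n+\cdots+(k/n)^{r-1})^{-1}$, where $r$ is the rank of the candidate
combinations. Their scheme generates queries recursively, assigns signs to the
queried symbols, and then removes the queries that have become redundant. We
give a short, self-contained proof of the same theorem, over every finite field,
that needs none of these steps. Each database receives a uniformly distributed
invertible matrix, applies it to its data, and returns the image of the result
under a fixed linear map. Privacy is then immediate, recovery follows from one
anticommutation identity, and the rate follows from the binomial theorem. The
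message length of the new scheme depends on $r$ but not on $\mu$.
\end{abstract}

\section{Introduction}

Private information retrieval (PIR), which goes back to Chor \emph{et al.}
\cite{CGKS}, asks how to download one of $f$ messages while hiding its index
from each of the databases that store them. For noncolluding databases, the best
possible download rate was found by Sun and Jafar \cite{SJ-PIR} for replicated
storage and by Banawan and Ulukus \cite{BU} for storage with a maximum distance
separable (MDS) code. Kumar \emph{et al.} \cite{KLRG} reached the same rate for
a larger class of linear codes, the \emph{MDS-PIR capacity-achieving} codes, and
a matching converse for this class appears in \cite{LKRG}.

In private linear computation (PLC), the user wants one of $\mu$ linear
combinations of the messages. Sun and Jafar \cite{SJ-PC} showed that with
replicated storage this costs no more than PIR. Independently, Mirmohseni and
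Maddah-Ali \cite{MM} settled the case of two databases and binary coefficients.
The scheme of \cite{SJ-PC} was carried over to MDS-coded distributed storage
systems (DSSs) by Obead and Kliewer \cite{OK}. Obead, Lin, Rosnes, and Kliewer
\cite{OLRK18}, \cite[Thm.~4]{OLRK} then determined the PLC capacity for every
$[n,k]$ MDS-PIR capacity-achieving code. For nonzero candidate combinations of
rank $r$, it equals $(1+k/n+\cdots+(k/n)^{r-1})^{-1}$.

The hard part of this theorem is achievability. The proof in \cite{OLRK} treats
the $\mu$ candidates as separate messages and builds PIR queries for them in
$\mu$ rounds, using a main algorithm and four subroutines. It then gives each
queried symbol a sign, in such a way that some queries become linear
combinations of others and can be dropped. The proofs that these dependencies
exist, and that the signs do not reveal the demand, are adapted from
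\cite{SJ-PC}, to which \cite{OLRK} refers for the details. To our knowledge, the
earlier capacity-achieving schemes for general parameters all follow this route.
So does the multi-message scheme of \cite{Gholami}, with a different sign rule.

In this work, we prove \cite[Thm.~4]{OLRK} in full by a direct argument. Our
contributions are as follows.
\begin{itemize}
\item We give a capacity-achieving scheme in closed form
(Theorem~\ref{thm:capacity}). It uses $r$ fixed matrices
$\mat{E}_1,\ldots,\mat{E}_r$ such that, for any desired coefficients
$c_1,\ldots,c_r$, some matrix $\mat{F}$ satisfies
$\mat{F}\mat{E}_i+\mat{E}_i\mat{F}=c_i\mat{I}$ for all $i$. Hence,
\[
\sum_i c_i\bm{y}^{(i)}
=\mat{F}\Bigl(\sum_i\mat{E}_i\bm{y}^{(i)}\Bigr)
+\sum_i\mat{E}_i\bigl(\mat{F}\bm{y}^{(i)}\bigr).
\]
The databases only ever compute the map
$(\bm{y}^{(i)})_i\mapsto\sum_i\mat{E}_i\bm{y}^{(i)}$. The user applies the first
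$\mat{F}$ locally and hides the second inside a random invertible matrix. There
are no rounds, no demand-dependent signs, and no redundant queries to find.
\item We give the converse as a single recursion (Theorem~\ref{thm:converse}).
This is the standard argument of \cite{SJ-PIR,BU,LKRG,OLRK}, arranged so that
Shearer's lemma is not needed.
\end{itemize}
We do not treat the results of \cite{OLRK} on polynomials of higher degree.

Several ingredients are known. Written in coordinates, our answers are
alternating sums with the pattern of indices used in \cite{SJ-PC} and in
cache-aided function retrieval \cite{Wan}, here taken over a basis of the
candidates only. The multiplicities of our blocks are those of coded PIR
\cite{BU,KLRG}. Perturbing a common query outside an information set is the
method of \cite{TGE,FGHK}, and random invertible matrices were used to mask
queries in \cite{SJ-TPIR}. The $\mat{E}_i$ are the Jordan--Wigner matrices
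\cite{JW} of exterior multiplication, and the identity above is the classical
homotopy formula for the Koszul complex \cite[Ch.~17]{Eisenbud}. Exterior powers
have served other purposes in regenerating codes \cite{DLW} and in PIR with
collusion \cite{STXZ}. What we add is the use of the homotopy formula as the
decoder. No result from these works is needed in our proofs.

Section~\ref{sec:prelim} gives the model and the matrix identity.
Section~\ref{sec:converse} proves the converse, Section~\ref{sec:plc} presents
the scheme, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $[a]=\{1,\ldots,a\}$, with $[0]=\emptyset$, and $[a:b]=\{a,\ldots,b\}$.
A set used as an index denotes a tuple, as in
$\bX^{[i]}=(\bX^{(1)},\ldots,\bX^{(i)})$. Entropies are in $q$-ary units, $\sim$
denotes equality in distribution, and $0^0=1$. The symbols $\mat{I}$, $\otimes$,
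and $(\cdot)^\tp$ stand for an identity matrix, the Kronecker product, and the
transpose. The group of invertible $\beta\times\beta$ matrices over $\Fq$ is
$\mathrm{GL}_\beta(\Fq)$.

\subsection{Problem Statement and System Model}

We use the model of \cite{OLRK}. The messages $\bW^{(1)},\ldots,\bW^{(f)}$ are
independent and uniformly distributed $\beta\times k$ matrices over $\Fq$. Each
has $\LL=\beta k$ symbols, and a protocol may choose $\beta$. Let $\mathscr{C}$
be an $[n,k]$ linear code whose generator matrix has columns
$\bm{g}_1,\ldots,\bm{g}_n$, and put $p=k/n$. Database $j\in[n]$ stores
\[
\bm{C}_j=\bigl(\bW^{(1)}\bm{g}_j,\ldots,\bW^{(f)}\bm{g}_j\bigr).
\]
A set $\set{I}\subseteq[n]$ is an \emph{information set} if
$(\bm{g}_j)_{j\in\set{I}}$ is a basis of $\Fq^k$. In that case, any matrix $\bU$
with $k$ columns is determined by the vectors $\bU\bm{g}_j$, $j\in\set{I}$.

The candidate functions are given by a public $\mu\times f$ matrix
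$\mat{V}=(V_{v,m})$ over $\Fq$ with nonzero rows:
\[
\bX^{(v)}=\sum_{m=1}^{f}V_{v,m}\bW^{(m)},\qquad v\in[\mu].
\]
Let $r$ be the rank of $\mat{V}$, and number the candidates so that the first
$r$ rows are linearly independent. Then $\bX^{(1)},\ldots,\bX^{(r)}$ are
independent and uniform, and every candidate is a linear combination of them.
Database $j$ can compute $\bX^{(v)}\bm{g}_j$ from $\bm{C}_j$ for every $v$.

To obtain $\bX^{(v)}$, the user draws queries $Q^{(v)}_{[n]}$ independently of
the messages and sends $Q^{(v)}_j$ to database $j$. The answer $A^{(v)}_j$ is a
function of $Q^{(v)}_j$ and $\bm{C}_j$. A PLC protocol must satisfy, for all
$v,v'\in[\mu]$ and $j\in[n]$,
\begin{align}
\text{[Privacy]}\qquad
&\bigl(Q^{(v)}_j,A^{(v)}_j,\bX^{[\mu]}\bigr)\sim
 \bigl(Q^{(v')}_j,A^{(v')}_j,\bX^{[\mu]}\bigr),\label{eq:privacy}\\
\text{[Recovery]}\qquad
&\HH\bigl(\bX^{(v)}\bigm|A^{(v)}_{[n]},Q^{(v)}_{[n]}\bigr)=0.\label{eq:recovery}
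\end{align}

\begin{definition}[PLC rate and capacity]
The download cost of a protocol is $\DD=\sum_{j=1}^n\HH(A^{(v)}_j)$, which does
not depend on $v$ by \eqref{eq:privacy}. Its rate is $\mathsf{R}=\LL/\DD$. The
capacity $\mathsf{C}_{\mathrm{PLC}}$ is the supremum of the rates of all PLC
protocols for the given $\mathscr{C}$ and $\mat{V}$.
\end{definition}

One may instead let $\DD$ be the number of downloaded symbols. Both of our
proofs apply to this convention as well.

\subsection{Background}

Let
\[
\mat{N}=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
\mat{Z}=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
\mat{E}_i=\mat{Z}^{\otimes(i-1)}\otimes\mat{N}\otimes\mat{I}_2^{\otimes(r-i)},
\quad i\in[r].
\]
The matrices $\mat{E}_i$ act on $\Fq^{2^r}$, whose standard basis vectors
$\bm{e}_s$ we index by the binary strings $s\in\{0,1\}^r$. Up to sign,
$\mat{E}_i$ changes the $i$-th bit of $s$ from $0$ to $1$, and it maps
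$\bm{e}_s$ to zero if that bit is already $1$. Let $\Lambda_t$ be the span of
the $\bm{e}_s$ with $s$ of Hamming weight $t$. Then
\begin{equation}
\dim\Lambda_t=\binom{r}{t},\qquad
\mat{E}_i\Lambda_t\subseteq\Lambda_{t+1},\qquad
\mat{E}_i^\tp\Lambda_t\subseteq\Lambda_{t-1},
\label{eq:grading}
\end{equation}
where $\Lambda_{-1}=\Lambda_{r+1}=\{\bm{0}\}$.

\begin{lemma}
\label{lem:anti}
Let $c_1,\ldots,c_r\in\Fq$ and $\mat{F}=\sum_{l=1}^r c_l\mat{E}_l^\tp$. Then
$\mat{F}\mat{E}_i+\mat{E}_i\mat{F}=c_i\mat{I}$ for all $i\in[r]$.
\end{lemma}

\begin{IEEEproof}
Since $\mat{Z}^2=\mat{I}_2$ and $\mat{N}^\tp\mat{N}+\mat{N}\mat{N}^\tp=\mat{I}_2$,
we have $\mat{E}_i^\tp\mat{E}_i+\mat{E}_i\mat{E}_i^\tp=\mat{I}$. For $l\neq i$,
the Kronecker factors of $\mat{E}_l^\tp$ and $\mat{E}_i$ commute in every
position other than $\min\{i,l\}$. In that position one factor is $\mat{Z}$ and
the other is $\mat{N}$ or $\mat{N}^\tp$, and these anticommute. Hence,
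$\mat{E}_l^\tp\mat{E}_i+\mat{E}_i\mat{E}_l^\tp=\mat{0}$. Multiply by $c_l$ and
sum over $l\in[r]$.
\end{IEEEproof}

\subsection{MDS-PIR Capacity-Achieving Codes}

\begin{definition}[\cite{KLRG}]
\label{def:codes}
The code $\mathscr{C}$ is \emph{MDS-PIR capacity-achieving} if there are sets
$\set{I}_1,\ldots,\set{I}_\nu\subseteq[n]$, each containing an information set,
such that every $j\in[n]$ lies in exactly $\kappa$ of them, where
$\kappa/\nu=k/n$.
\end{definition}

In \cite{KLRG,OLRK} these sets appear as the row supports of a binary matrix.
Their sizes are at least $k$ and add up to $\kappa n=\nu k$, so each $\set{I}_u$
is itself an information set. We fix such a family from now on.

\section{Converse Bound}
\label{sec:converse}

\begin{theorem}
\label{thm:converse}
If $\mathscr{C}$ is MDS-PIR capacity-achieving, then every PLC protocol has
$\DD\geq\LL(1+p+\cdots+p^{r-1})$.
\end{theorem}

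\begin{IEEEproof}
For $i\in[0:r]$, let
\[
d_i=\sum_{j=1}^n\HH\bigl(A^{(v)}_j\bigm|Q^{(v)}_j,\bX^{[i]}\bigr).
\]
By \eqref{eq:privacy}, $d_i$ does not depend on $v$. As $\DD\geq d_0$ and
$d_r\geq0$, it suffices to show that $d_{i-1}\geq\LL+p\,d_i$ for all $i\in[r]$.
Fix $i$, take $v=i$, drop the superscript $(v)$ from queries and answers, and
write $Q=Q_{[n]}$. We use two facts.
\begin{enumerate}
\item We have $\HH(A_j\mid Q,\bX^{[i]})=\HH(A_j\mid Q_j,\bX^{[i]})$. Indeed,
given $Q_j$, the pair $(A_j,\bX^{[i]})$ is a function of the messages, which are
independent of $Q$.
\item For an information set $\set{I}$, the answers $A_j$, $j\in\set{I}$, are
independent given $(Q,\bX^{[i]})$. Indeed, $\bm{C}_{\set{I}}$ is a bijective
image of the messages, so the $\bm{C}_j$, $j\in\set{I}$, are independent given
$Q$. Fixing $\bX^{[i]}$ is the same as fixing $(\bX^{(l)}\bm{g}_j)_{l\in[i]}$
for each $j\in\set{I}$. This is a separate condition on each $\bm{C}_j$, and so
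it preserves their independence.
\end{enumerate}
Now,
\begin{align}
d_{i-1}&\geq\HH\bigl(A_{[n]}\bigm|Q,\bX^{[i-1]}\bigr)\nonumber\\
&=\LL+\HH\bigl(A_{[n]}\bigm|Q,\bX^{[i]}\bigr)\label{eq:c1}\\
&\geq\LL+\frac1\nu\sum_{u=1}^{\nu}
   \HH\bigl(A_{\set{I}_u}\bigm|Q,\bX^{[i]}\bigr)\nonumber\\
&=\LL+\frac1\nu\sum_{u=1}^{\nu}\sum_{j\in\set{I}_u}
   \HH\bigl(A_j\bigm|Q_j,\bX^{[i]}\bigr)=\LL+p\,d_i,\label{eq:c2}
\end{align}
where \eqref{eq:c1} follows from \eqref{eq:recovery}, the chain rule, and
$\HH(\bX^{(i)}\mid Q,\bX^{[i-1]})=\LL$, and \eqref{eq:c2} follows from the two
facts and Definition~\ref{def:codes}.
\end{IEEEproof}

\section{Private Linear Computation From Coded DSSs}
\label{sec:plc}

\begin{theorem}[{\cite[Thm.~4]{OLRK}}]
\label{thm:capacity}
Let $f$ messages be stored on $n$ noncolluding databases with an $[n,k]$ MDS-PIR
capacity-achieving code over any finite field, and let the $\mu$ nonzero
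candidate linear functions have rank $r$. Then
\[
\mathsf{C}_{\mathrm{PLC}}
=\Bigl(1+\frac kn+\cdots+\Bigl(\frac kn\Bigr)^{r-1}\Bigr)^{-1},
\]
which for $k<n$ equals $(1-k/n)\,[1-(k/n)^r]^{-1}$.
\end{theorem}

In view of Theorem~\ref{thm:converse}, it remains to construct a protocol with
this rate. We do so with message length $\LL=k\nu^{r+1}$.

\subsection{Query Generation for PLC}

The blocks, the pairings, and the answer rule below are public and do not depend
on the desired function.

\textbf{\textit{1) Blocks:}} For each $t\in[0:r]$ and each $u\in[\nu]$, create
\[
m_t=\kappa^{r-t}(\nu-\kappa)^t
\]
\emph{blocks} $b$ with \emph{degree} $t(b)=t$ and information set
$\set{I}(b)=\set{I}_u$. Give each block of degree $t$ its own $\binom rt$ rows
of the messages. The total number of rows is
\[
\beta=\nu\sum_{t=0}^r\binom rt m_t=\nu^{r+1}.
\]
We thereby identify $\Fq^\beta$ with $\bigoplus_b\Lambda_{t(b)}$, and we write
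$\bm{y}_b\in\Lambda_{t(b)}$ for the part of $\bm{y}\in\Fq^\beta$ in block $b$.
The same notation applies column by column to matrices with $\beta$ rows.

\textbf{\textit{2) Pairings:}} Fix $j\in[n]$ and $t\in[0:r-1]$. There are
$(\nu-\kappa)m_t$ blocks of degree $t$ with $j\notin\set{I}(b)$, and
$\kappa m_{t+1}$ blocks of degree $t+1$ with $j\in\set{I}(b)$. These two numbers
are equal. We may therefore fix a bijection
\[
\sigma_j\colon\{b: j\notin\set{I}(b),\ t(b)<r\}\longrightarrow
\{b: j\in\set{I}(b),\ t(b)>0\}
\]
that raises the degree by one.

\textbf{\textit{3) Answer Rule:}} A query is a matrix
$Q_j\in\mathrm{GL}_\beta(\Fq)$. Database $j$ returns, for every block $b$ with
$t(b)<r$, the vector
\begin{equation}
A_{j,b}=\sum_{i=1}^r\mat{E}_i\bigl(Q_j\bX^{(i)}\bm{g}_j\bigr)_b\in\Lambda_{t(b)+1}.
\label{eq:answer}
\end{equation}
By \eqref{eq:grading}, this takes $\binom{r}{t(b)+1}$ symbols.

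\textbf{\textit{4) Queries:}} Write the desired function as
$\bX^{(v)}=\sum_{i=1}^r c_i\bX^{(i)}$, and let $\mat{F}$ be the matrix of
Lemma~\ref{lem:anti}. Since $\mat{F}$ lowers the degree by one, we can define a
linear map $\mat{T}_j$ on $\Fq^\beta$ by
\begin{equation}
(\mat{T}_j\bm{y})_b=
\begin{cases}
\bm{y}_b+\mat{F}\bm{y}_{\sigma_j(b)}&\text{if $j\notin\set{I}(b)$ and $t(b)<r$},\\
\bm{y}_b&\text{otherwise}.
\end{cases}
\label{eq:T}
\end{equation}
When the blocks are ordered by degree, $\mat{T}_j$ is triangular with unit
diagonal, so it is invertible. The user privately draws one matrix $\bS$
uniformly from $\mathrm{GL}_\beta(\Fq)$ and sends
\[
Q^{(v)}_j=\mat{T}_j\bS,\qquad j\in[n].
\]

\subsection{Recovery of Desired Function Evaluation}

Let $\bY^{(i)}=\bS\bX^{(i)}$, and define for each block $b$ the matrices
\[
\bU_b=\sum_{i=1}^r\mat{E}_i\bY^{(i)}_b,\qquad
\bU'_b=\sum_{i=1}^r\mat{E}_i\mat{F}\bY^{(i)}_b,
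\]
each with $k$ columns. By \eqref{eq:grading}, $\bU_b=\mat{0}$ if $t(b)=r$, and
$\bU'_b=\mat{0}$ if $t(b)=0$. By \eqref{eq:answer} and \eqref{eq:T}, the answers
for a block with $t(b)<r$ are
\begin{equation}
A_{j,b}=
\begin{cases}
\bU_b\,\bm{g}_j&\text{if $j\in\set{I}(b)$},\\
\bU_b\,\bm{g}_j+\bU'_{\sigma_j(b)}\,\bm{g}_j&\text{if $j\notin\set{I}(b)$}.
\end{cases}
\label{eq:cases}
\end{equation}
The user decodes in three steps.
\begin{enumerate}
\item Since $\set{I}(b)$ is an information set, the first case of
\eqref{eq:cases} gives every $\bU_b$.
\item Subtracting $\bU_b\bm{g}_j$ in the second case leaves
$\bU'_{\sigma_j(b)}\bm{g}_j$. As each $\sigma_j$ is onto, the user now has
$\bU'_b\bm{g}_j$ whenever $t(b)>0$ and $j\in\set{I}(b)$. This gives every
$\bU'_b$.
\item By Lemma~\ref{lem:anti}, for every block $b$,
\[
\mat{F}\bU_b+\bU'_b
=\sum_{i=1}^r(\mat{F}\mat{E}_i+\mat{E}_i\mat{F})\bY^{(i)}_b
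=\sum_{i=1}^r c_i\bY^{(i)}_b=\bigl(\bS\bX^{(v)}\bigr)_b.
\]
\end{enumerate}
Multiplying $\bS\bX^{(v)}$ by the inverse of $\bS=\mat{T}_1^{-1}Q^{(v)}_1$
yields $\bX^{(v)}$. This proves \eqref{eq:recovery}.

\subsection{Privacy}

For every $v$ and $j$, the matrix $\mat{T}_j$ is a fixed element of
$\mathrm{GL}_\beta(\Fq)$. Hence, $Q^{(v)}_j=\mat{T}_j\bS$ is uniform on this
group and independent of the messages. The answer rule \eqref{eq:answer} does
not involve $v$. So the joint distribution of $Q^{(v)}_j$, $A^{(v)}_j$, and all
the messages is the same for every $v$, which proves \eqref{eq:privacy}.

\subsection{Achievable PLC Rate}

Every database sends $\nu\sum_{t=0}^{r-1}\binom{r}{t+1}m_t$ symbols. Substituting
$m_t=\nu^r p^{r-t}(1-p)^t$ and $\LL=k\nu^{r+1}$, and putting $\tau=t+1$, we get
\[
\frac{\DD}{\LL}\leq\sum_{\tau=1}^{r}\binom{r}{\tau}p^{r-\tau}(1-p)^{\tau-1}
=1+p+\cdots+p^{r-1}.
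\]
Indeed, the first sum is $(1-p^r)/(1-p)$ for $p<1$ by the binomial theorem, and
it is $r$ for $p=1$. This meets the bound of Theorem~\ref{thm:converse} and
completes the proof of Theorem~\ref{thm:capacity}.\hfill$\blacksquare$

\begin{example}
Take $r=2$ and a $[4,2]$ code with information sets $\set{I}_1=\{1,3\}$ and
$\set{I}_2=\{2,4\}$, as in the running PLC example of \cite{OLRK}. Then
$(\kappa,\nu)=(1,2)$, and each information set has one block of each degree
$0$, $1$, and $2$. Let $x_0,x_1,x_2,x_3$ be the rows of $\bS\bX^{(1)}$ in the
blocks of $\set{I}_1$, in the order of the strings $00,10,01,11$. Define
$y_0,\ldots,y_3$ in the same way from $\bS\bX^{(2)}$, and use primes for the
blocks of $\set{I}_2$. For the demand $c_1\bX^{(1)}+c_2\bX^{(2)}$, database $j$
returns the products of $\bm{g}_j$ with the six row vectors in its column of the
following table.
\[
\begin{array}{c|c}
j\in\{1,3\}&j\in\{2,4\}\\\hline
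x_0,\quad y_0,\quad x_2-y_1&x'_0,\quad y'_0,\quad x'_2-y'_1\\\hline
x'_0+(c_1x_1+c_2x_2)&x_0+(c_1x'_1+c_2x'_2)\\
y'_0+(c_1y_1+c_2y_2)&y_0+(c_1y'_1+c_2y'_2)\\
x'_2-y'_1+(c_1x_3+c_2y_3)&x_2-y_1+(c_1x'_3+c_2y'_3)
\end{array}
\]
Step~1 recovers the first line, and Step~2 recovers the terms in parentheses.
The user then knows $c_1x_0+c_2y_0$ and $c_1x_3+c_2y_3$, as well as
\begin{align*}
c_1x_1+c_2y_1&=(c_1x_1+c_2x_2)-c_2(x_2-y_1),\\
c_1x_2+c_2y_2&=(c_1y_1+c_2y_2)+c_1(x_2-y_1),
\end{align*}
and likewise for the primed rows. Thus, $16$ desired symbols cost $24$
downloaded symbols, and the rate is $2/3$ for any number of candidates.
\end{example}

\begin{remark}
The message length here is $k\nu^{r+1}$, against $k\nu^{\mu}$ in \cite{OLRK}. It
is no larger when $\mu>r$, and it is larger by the factor $\nu$ when $\mu=r$.
For two replicated databases it equals $2^{r+1}$, the length obtained in
\cite{MM} for binary coefficients. On the other hand, our queries are dense
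matrices and are built from the coefficients of the desired function, whereas
the query construction of \cite{SJ-PC} does not use the coefficients. Neither
point affects the rate, which counts only the download.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have given a self-contained proof of the PLC capacity theorem of Obead
\emph{et al.} for noncolluding databases encoded with an MDS-PIR
capacity-achieving code. The scheme works directly on a basis of the candidate
functions. One anticommutation identity and one random invertible matrix replace
the recursive query generation, the sign assignment, and the redundancy
elimination of the earlier proof.

\end{document}
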